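\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SE}{\mathbb{SE}}
\newcommand{\SU}{\mathbb{SU}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ld}{load}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\section*{Near-Optimal Switching Bounds for Structurally Controllable Bilinear Systems on $\SE(n)$}
\end{center}

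\begin{abstract}
Structural controllability of a driftless bilinear system on the special Euclidean group is decided by connectivity, so all links outside a suitable spanning tree appear redundant. We show what these links provide. Give each link of a structurally controllable pattern $\Lambda$ its own unconstrained input, and let $N(\Lambda)$ be the number of constant control segments needed to join any two states exactly. For every such pattern, we determine $N(\Lambda)$ up to a factor $O(\log n)$ by an explicit graph parameter built from links and dilations. If the graph of rotational links has bounded dilation ratio, or has minimum degree comparable to its average degree, then $N(\Lambda)=\Theta(n^2/|\Lambda|)$. In these cases the bound given by counting parameters is attained up to a constant, whatever the diameter and the bottlenecks of the graph. The upper bounds persist under an arbitrary right-invariant drift.
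\end{abstract}

\section{Introduction}

In a large networked system, one usually knows which components interact much better than how strongly they interact. Structural control theory asks what can be deduced from the pattern of interactions alone. Its first question is whether the system can be controlled. A designer also needs to know how complicated the controls must be, since this is what distinguishes one controllable pattern from another.

For linear systems, Lin \cite{Lin} characterized structural controllability by two conditions: accessibility of the graph and absence of dilations. Patterns of driftless bilinear systems were classified in \cite{Tsope}, and systems with drift on several Lie groups were studied in \cite{Wang}. Dilip and Athalye \cite{DA} treated $\SE(n)$, using solid edges for rotations and broken edges for translations. Their criterion involves connectivity only, and their sparsest controllable patterns are trees. These works do not estimate how many switchings the controls need. The corresponding quantity for linear systems is the structural controllability index; see, e.g., \cite{Index}.

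Counting switchings on a group amounts to counting factors in a product of exponentials. For one-parameter subgroups of $\SO(n)$, this is the classical problem of the order of generation \cite{Leite}. On any connected coupling graph, $n(n-1)/2$ Givens rotations reduce a matrix to diagonal form \cite{BOB}. Applying disjoint rotations in parallel gives $O(n)$ steps on a path \cite{SK}, and schedules for some other graphs are given in \cite{OBB}. Approximation by products of tridiagonal exponentials, under sign constraints, is studied in \cite{YP}. A step made of disjoint plane rotations has at most $n/2$ parameters, so such schedules need at least $n-1$ steps however many links are present.

\subsection{Motivation and Contribution}
The aim of \cite{DA} is to separate the essential links of a pattern from the redundant ones. We pursue this aim quantitatively. Throughout, each link has its own input, and the inputs are not bounded. One constant segment then has $|\Lambda|$ parameters, so at least $n(n+1)/(2|\Lambda|)$ segments are needed. We prove the following for structurally controllable patterns (Theorem \ref{thm:main}).
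\begin{itemize}
\item If the solid graph has bounded dilation ratio, this bound is attained up to a constant. This covers every solid graph with a perfect matching or a Hamiltonian path. The same holds if its minimum degree is comparable to its average degree.
\item Dilations, which play no role in the criterion of \cite{DA}, can force many more segments. An explicit parameter $\kappa$ accounts for them, and $\kappa/4\le N(\Lambda)\le C\kappa\log n$ for every controllable pattern.
\end{itemize}
For example, two cliques of size $n/2$ joined by a single edge need only a bounded number of segments. We know of no earlier bounds of this kind for general graphs. We also treat drift (Theorem \ref{thm:drift}) and the design of sparse patterns with a prescribed number of segments (Theorem \ref{thm:design}).

The proof assigns different frequencies to different groups of coordinates, so that they can use the same links simultaneously without interfering. Several ingredients have known origins. Lemma \ref{lem:avg} is the strong coupling limit \cite{FP} and the second order Schrieffer--Wolff transformation \cite{BDL}. Resonant communication through a shared network appears in \cite{Woj}. The proof of Lemma \ref{lem:res} uses the relation between generic ranks and disjoint paths \cite{vdW}, and a sequential choice of vectors in the manner of \cite{LSS}. Connectivity under vertex sampling is studied in \cite{CH}, although we prove the version we need directly.

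\subsection{Organization}
Section \ref{sec:prelim} states the problems and collects the tools. Section \ref{sec:main} contains the switching bounds. Section \ref{sec:sparse} applies them to sparse design, and Section \ref{sec:concl} concludes. The constructions behind the upper bounds are proved in the Appendix.

\subsection{Notation}
Let $n\ge2$ and $V=\{1,\dots,n\}$. The coordinate vectors are $\be_v$, and $\Omega_{uv}=\be_u\be_v^\top-\be_v\be_u^\top$. For $Y\subseteq V$, $\R^Y$ is the coordinate subspace and $\SO(Y)$ is the group of rotations fixing its orthogonal complement pointwise. We use $\SO(\cdot)$ in the same way for other subspaces. In a graph $F$, $\Gamma_F(S)$ is the set of neighbors of $S$, and $F[W]$ is the subgraph induced on $W$. Logarithms are to base $2$. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute, except in limits taken for a fixed graph.

\section{Problem Statement and Preliminaries}\label{sec:prelim}

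\subsection{Structural Controllability on $\SE(n)$}
We represent $\SE(n)$ by $(n+1)\times(n+1)$ matrices as usual. A pattern is a set $\Lambda$ of links $(i,j)$ with $1\le i<j\le n+1$. A link with $j\le n$ is \emph{solid}, and its generator $B_{ij}$ is the infinitesimal rotation $\Omega_{ij}$. A link with $j=n+1$ is \emph{broken}, and $B_{ij}$ is the infinitesimal translation along $\be_i$. Let $\cB_\Lambda$ be the span of these generators, and consider
\begin{equation}\label{eq:sys}
\dot X(t)=\Big(\sum_{(i,j)\in\Lambda}u_{ij}(t)B_{ij}\Big)X(t),\qquad X(t)\in\SE(n),\quad u_{ij}(t)\in\R .
\end{equation}
Let $G$ be the graph of solid links on $V$, let $m$ be its number of edges, and write $\Gamma=\Gamma_G$. By \cite[Th.~3.1]{DA}, $\Lambda$ is structurally controllable if and only if $G$ is connected and there is a broken link. \emph{We assume this from now on.} Then $m<|\Lambda|\le3m$.

\subsection{Problem Formulation}
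\begin{definition}
The switching index $N(\Lambda)$ is the least $N$ such that every element of $\SE(n)$ is a product of $N$ exponentials of elements of $\cB_\Lambda$.
\end{definition}
Thus $N(\Lambda)-1$ is the number of switchings that piecewise constant controls need, in the worst case, to join two states of \eqref{eq:sys}. A realization of the pattern with fewer inputs needs at least as many.

\begin{problem}\label{p1}
Estimate $N(\Lambda)$ in terms of the graph.
\end{problem}
\begin{problem}\label{p2}
Given $q$, estimate the least $|\Lambda|$ for which $N(\Lambda)\le q$.
\end{problem}

Let $S$ range over the nonempty independent sets of $G$, and let $e(S)$ be the number of edges meeting $S$. Define
\begin{equation}\label{eq:kappa}
\delta=\max\Big\{1,\ \max_S\frac{|S|}{|\Gamma(S)|}\Big\},\qquad
\kappa=\max\Big\{\frac{n^2}{m},\ \max_S\frac{n|S|}{e(S)+|\Gamma(S)|\,(n-|S|)}\Big\}.
\end{equation}
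A set with $|S|>|\Gamma(S)|$ is a dilation, and we call $\delta$ the \emph{dilation ratio}. Since $e(S)\le|S||\Gamma(S)|$, we have $\delta\le\kappa$.

\subsection{Preliminaries}
Let $\cP$ be the span of the matrices $\Omega_{uv}$ over the edges of $G$. Let $\cR_q\subseteq\SO(n)$ be the set of products of $q$ exponentials from $\cP$, and let $N(G)$ be the least $q$ with $\cR_q=\SO(n)$. Our constructions involve limits. The following notion turns them into exact statements.

\begin{definition}
A subset of $\SO(n)$ has cost at most $q$ if it is covered by countably many sets $f(\mathcal O)$, where $\mathcal O$ is open in a Euclidean space and $f:\mathcal O\to\SO(n)$ is a smooth map that is a locally uniform limit of continuous maps $\mathcal O\to\cR_q$.
\end{definition}
The set $\cR_q$ has cost at most $q$, and so has each single point of its closure. Cost is subadditive under products. A bound on cost is preserved by inversion, by countable unions, and by conjugation with diagonal sign matrices, which preserve $\cP$. In particular, a construction may make discrete choices that depend on its target.

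\begin{lemma}\label{lem:exact}
$N(G)\le2\cost(\SO(n))$.
\end{lemma}
\begin{proof}
Let $q=\cost(\SO(n))$. Then $\cR_q$ is dense. By Sard's theorem, one of the maps $f$ is a submersion at some point, so its restriction to a small ball in a suitable slice is a diffeomorphism onto an open set. By Brouwer's theorem, the images of all uniformly close continuous maps contain a fixed nonempty open set $\mathcal U$. So $\mathcal U\subseteq\cR_q$. For any $Q$, the open set $Q\,\mathcal U^{-1}$ meets $\cR_q$, whence $Q\in\cR_{2q}$.
\end{proof}

Fix a maximum matching $\cM$ of $G$. Let $U$ be the set of vertices it covers. The set $V\setminus U$ is independent.

\begin{definition}
The load of $Y\subseteq V$ is the least $q$ for which there is a map $a:Y\to\cM$ with fibers of size at most $q$, such that $a(y)$ contains $y$ if $y\in U$ and contains a neighbor of $y$ otherwise.
\end{definition}
Load is monotone and subadditive. A set covered by any matching has load at most $4$. Apply the defect form of Hall's theorem with $q$ copies of each vertex of $U$. It shows that every $Y$ has a subset of load at most $2q+2$ and of size at least
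\begin{equation}\label{eq:hall}
\min_{S\subseteq Y\setminus U}\big(|Y|-|S|+q|\Gamma(S)|\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:load}
\ld(V)=O(\delta),\qquad \ld(Y)\le2\lceil|Y|/d\rceil+2\ \text{ if all vertices of $Y$ have degree at least $d$.}
\end{equation}

A \emph{stage} is an element of a product of groups $\SO(A_i)$ with disjoint \emph{blocks} $A_i\subseteq V$. A \emph{layer} is a stage with blocks of size $2$, which need not be edges. Split $Y$ into halves $Y_1,Y_2$ whose sizes differ by at most one. The cosine--sine decomposition writes each element of $\SO(Y)$ as $g_1g_2g_3$, where $g_1,g_3\in\SO(Y_1)\times\SO(Y_2)$ and $g_2$ is a layer; see, e.g., \cite{Wier}. Iterating gives:
\begin{enumerate}[label=(H)]
\item Each element of $\SO(Y)$ is a product of $2^s-1$ layers and $2^s$ stages, each stage having at most $2^s$ blocks of size at most $\lceil|Y|/2^s\rceil$.
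\end{enumerate}

The $d$-core of a graph is its largest subgraph of minimum degree at least $d$. If $V_j$ is the vertex set of the $2^j$-core of $F$, then deleting vertices of least degree one at a time shows that
\begin{equation}\label{eq:core}
|E(F)|\le\sum_{j\ge0}2^{j+1}|V_j\setminus V_{j+1}|.
\end{equation}
A maximum cut gives a spanning bipartite subgraph in which each vertex keeps at least half its degree. We use the theorems of K\"onig and Menger, and the following two results.
\begin{itemize}
\item \emph{Mader} \cite[Th.~1.4.3]{Diestel}: a graph of average degree at least $4s$, where $s\ge1$ is an integer, has an $(s+1)$-connected subgraph.
\item \emph{Parter--Wiener} \cite{JLS}: if the graph of a Hermitian matrix is a tree and an eigenvalue has multiplicity at least $2$, then deleting some row and the corresponding column increases this multiplicity by one.
\end{itemize}

\section{Main Results}\label{sec:main}

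The following theorem addresses Problem \ref{p1}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every structurally controllable pattern $\Lambda$ on $\SE(n)$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\kappa/4\le N(\Lambda)\le C\kappa\log n$;
\item $n^2/(4m)\le N(\Lambda)\le C\delta^3n^2/m$;
\item $N(\Lambda)\le\min\{5n+1,\ Cn/d_{\min}\}$, where $d_{\min}$ is the minimum degree of $G$.
\end{enumerate}
The same bounds hold for the index $N(G)$ on $\SO(n)$.
\end{theorem}

\begin{proof}
\emph{Reduction to rotations.} Projection to $\SO(n)$ gives $N(\Lambda)\ge N(G)$. Let $(k,n+1)\in\Lambda$, and consider the motion $x\mapsto Qx+v$. By Lemma \ref{lem:vec}, some $R\in\cR_5$ maps $\|v\|\be_k$ to $v$. The motion is $R^{-1}Q$, followed by translation by $\|v\|\be_k$, followed by $R$. Hence $N(\Lambda)\le N(G)+6$, and Lemma \ref{lem:vec} gives $N(\Lambda)\le5n+1$. By Lemma \ref{lem:exact}, it suffices to prove the other upper bounds for $\cost(\SO(n))$.

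\medskip
\emph{Lower bounds.} Sard's theorem gives $mN(G)\ge n(n-1)/2\ge n^2/4$.

Let $S$ be nonempty and independent. Put $t=|\Gamma(S)|$ and $r=n-|S|$, so that $1\le t\le r$, and put $K=\SO(V\setminus S)$. For $B\in\cP$, let $W_B\subseteq\R^S$ be the range of the $S\times(V\setminus S)$ block of $B$. It has dimension at most $t$ and depends on $e(S)$ parameters. Let $\cA$ be the union of the groups $\SO(L\oplus W_B)$ over all $B\in\cP$ and all $t$-dimensional subspaces $L\subseteq\R^{V\setminus S}$. This set is semialgebraic and invariant under conjugation by $K$, and
\[
\dim\cA\le e(S)+t(r-t)+t(2t-1)\le e(S)+2tr .
\]
Since $S$ is independent, $B$ vanishes on the orthogonal complement of $W_B$ in $\R^S$. So $g=\exp B$ lies in $\SO(\R^{V\setminus S}\oplus W_B)$, and $gW_B\subseteq L\oplus W_B$ for some $L$ as above. Choose $g'\in\SO(L\oplus W_B)$ agreeing with $g$ on $W_B$. Then $(g')^{-1}g\in K$. Thus $\cR_1\subseteq\cA K$, and therefore $\cR_q\subseteq\cA^qK$. It follows that
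\[
N(G)\,(e(S)+2tr)\ge\dim\SO(n)-\dim K=\tfrac12|S|(n+r-1)\ge\tfrac12n|S| .
\]
Hence $N(G)\ge\kappa/4$.

\medskip
\emph{Proof of (iii).} Suppose $|Y'|\le2|Y|$. Apply (H) to $Y'$ with $s=1$, and move each half into $Y$ by conjugation with a signed permutation. By Lemma \ref{lem:route},
\begin{equation}\label{eq:double}
\cost(\SO(Y'))\le4\cost(\SO(Y))+O(\ld(Y)+\ld(Y')).
\end{equation}
Take $Y$ from Lemma \ref{lem:dense}, applied to $G$ itself, and take $Y'=V$. With \eqref{eq:load}, this gives cost $O(n/d_{\min})$.

\medskip
\emph{Upper bound in (i).} Put $\rho=n^2/\kappa\le m$. Let $t$ be the least size of a vertex set meeting at least $\rho/4$ edges. We claim that for each $1\le M\le n$ there is a set of $M$ vertices with load
\begin{equation}\label{eq:M}
O(1+M^2/\rho+M/t).
\end{equation}
For $M>n/2$, this follows from $\ld(V)=O(\delta)$ and $\delta\le n^2/\rho$. For $M\le n/2$, use \eqref{eq:hall} with $Y=V$ and $q=\lceil4M^2/\rho+M/t\rceil$. We need only consider sets $S$ with $n-|S|<M$. For these, \eqref{eq:kappa} gives
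\[
e(S)+|\Gamma(S)|M\ge n|S|/\kappa\ge\rho/2 .
\]
So either $|\Gamma(S)|\ge\rho/(4M)$, or $e(S)\ge\rho/4$ and hence $|\Gamma(S)|\ge t$. In both cases $q|\Gamma(S)|\ge M$, which proves the claim.

Let $F$ consist of the edges meeting a set of size $t$ as in the definition of $t$. Every subgraph of $F$ has minimum degree at most $t$. By \eqref{eq:core}, there is $d\le t$ such that the $d$-core of $F$ has $P$ vertices, with $Pd\ge\rho/(8+8\log n)$. Lemma \ref{lem:dense} gives a set $Y_0$ of size $p\ge P/2$ such that $\ld(Y_0)$ and $\cost(\SO(Y_0))$ are $O(p/d)$.

Let $r$ be least with $2^rp\ge n$. For $1\le i\le r$, choose $Y_i$ of size $\min\{2^ip,n\}$ satisfying \eqref{eq:M}. Iterating \eqref{eq:double}, and using $2^r<2n/p$, $d\le t$ and $d\le2p$, we obtain
\[
\cost(\SO(n))=4^r\,O\Big(\frac pd+\sum_{i=1}^r4^{-i}\Big(1+\frac{4^ip^2}{\rho}+\frac{2^ip}{t}\Big)\Big)
=O\Big(\frac{n^2}{pd}+\frac{rn^2}{\rho}\Big)=O(\kappa\log n).
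\]

\medskip
\emph{Upper bound in (ii).} We first construct a large group of bounded cost. Let $F$ be a spanning bipartite subgraph with at least $m/2$ edges. Let $V_j$ be the vertex sets of its nonempty $2^j$-cores, and put $S_j=V_j\setminus V_{j+1}$ and $\sigma=\sum2^j|S_j|$. Then $\sigma\ge m/4$ by \eqref{eq:core}, and $\sum2^j|V_j|\le2\sigma$.

Take a map $a$ realizing $\ld(V)$. Color $V$ with $q=2\ld(V)=O(\delta)$ colors, so that each color class lies on one side of $F$ and meets each fiber of $a$ at most once. Each class $X$ is matched into $V\setminus X$ by sending $y$ to a neighbor in $a(y)$. Write $X_j=X\cap S_j$. By two applications of the Cauchy--Schwarz inequality, some class satisfies
\[
\sum_j\frac{2^j|X_j|^2}{|V_j|}\ge\frac1{q^2}\sum_j\frac{2^j|S_j|^2}{|V_j|}\ge\frac{\sigma}{2q^2}\ge\frac m{8q^2}.
\]
Let $k_j$ be the largest power of two not exceeding $2^{j-13}|X_j|/|V_j|$, omitting those $j$ for which this number is less than $1$. Then $\sum k_j|X_j|\ge\frac12(2^{-16}m/q^2-n)$.

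If $m\le2^{17}q^2n$, then (ii) follows from the bound $5n+1$. Otherwise, apply Lemma \ref{lem:sample} with $d_j=2^j$, taking for $T_j$ the part of $V_j$ on the side opposite to $X$. We obtain a group $H=\prod\SO(A_i)$ of cost $O(1)$, whose block sizes are powers of two, such that $w=\sum|A_i|^2$ is at least a constant multiple of $m/\delta^2$.

Call a \emph{round} either a layer or a conjugate of an element of $H$ by a signed permutation. The set of rounds has cost $O(\delta)$ by Lemma \ref{lem:route}. It remains to write every rotation as a product of $O(n^2/w)$ rounds.

Let $b$ be the largest block size, and put $\nu=w/(2n)$ and $\tau=b/\nu\ge1$. Discard the blocks smaller than $\nu$, which contribute at most $w/2$ to $w$. As $w\ge b^2$, the number of remaining sizes is at most $1+\log(2n/b)\le2n/b$. Suppose there are $r_k$ blocks of size $k$, and put $s_k=\lfloor3r_kk^2\tau/b^2\rfloor$. By (H), these blocks perform any $s_k$ rotations on disjoint sets of size at most $b$ using fewer than $b/k\le\tau$ layers and at most
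\[
\frac bk\Big\lceil\frac{s_kb}{kr_k}\Big\rceil\le4\tau
\]
other rounds. All sizes can work simultaneously, with the two kinds of rounds alternating. Moreover,
\[
\sum_ks_k\ge\frac{3w\tau}{2b^2}-\frac{2n}b=\frac nb .
\]
Thus a stage with $O(n/b)$ blocks of size at most $b$ takes $O(\tau)$ rounds. By (H), every rotation is a product of $O(n/b)$ such stages and layers. The total is $O(n\tau/b)=O(n^2/w)$ rounds.
\end{proof}

In the following examples the pattern also contains a broken link.

\begin{example}
Start from a clique on $n/2$ vertices. If the other $n/2$ vertices form a path or a second clique, attached by one edge, then $\delta\le2$ and $N(\Lambda)=O(1)$. If instead they are pendant vertices attached to a single vertex, then $\kappa\ge\delta\ge n/2$ and $N(\Lambda)=\Theta(n)$. All three graphs have $\Theta(n^2)$ edges.
\end{example}

\begin{example}
Every connected $d$-regular graph has $N(\Lambda)=\Theta(n/d)$. By (iii), so does the complete bipartite graph $K_{d,n-d}$ for $d\le n/2$.
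\end{example}

\begin{example}
The parameter $\kappa$ cannot be replaced by $\max\{n^2/m,\delta\}$. Let $n=s^{10}$ with $s\ge2$. Take a clique on $s^9$ vertices, and distribute the other vertices equally as pendants among $s^5$ clique vertices. Then $n^2/m=\Theta(s^2)$ and $\delta=\Theta(s^5)$. However, $\kappa=\Theta(s^6)$, and this order is attained by the set of all pendants. Hence $N(\Lambda)=n^{3/5+o(1)}$.
\end{example}

The upper bounds extend to systems with drift. The drift need not belong to the pattern.

\begin{theorem}\label{thm:drift}
Let $\Lambda$ be structurally controllable. Add to \eqref{eq:sys} a term $B_0X(t)$, with $B_0$ in the Lie algebra of $\SE(n)$. For any states $X_0,X_1$ and every sufficiently small $T>0$, some control with $2N(\Lambda)$ constant segments of equal length steers $X_0$ to $X_1$ in time $T$.
\end{theorem}
\begin{proof}
Put $N=N(\Lambda)$ and $\Phi_\varepsilon(B_1,\dots,B_N)=\prod_i\exp(\varepsilon B_0+B_i)$ for $B_i\in\cB_\Lambda$. This is the endpoint map for $N$ segments of length $\varepsilon$, with rescaled inputs. It converges locally uniformly to the surjective map $\Phi_0$. As in Lemma \ref{lem:exact}, a fixed nonempty open set $\mathcal U$ lies in the image of $\Phi_\varepsilon$ for all small $\varepsilon$. Choose $\beta$ with $\Phi_0(\beta)^{-1}X_1X_0^{-1}\in\mathcal U$. For small $\varepsilon$, we then have $X_1X_0^{-1}\in\Phi_\varepsilon(\beta)\,\mathcal U$.
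\end{proof}

\section{Sparsity and the Number of Switchings}\label{sec:sparse}

The sparsest controllable patterns have $n$ links \cite[Th.~4.1]{DA}. The next theorem gives their index up to a constant and addresses Problem \ref{p2}.

\begin{theorem}\label{thm:design}
Every sparsest structurally controllable pattern satisfies $(n+1)/2\le N(\Lambda)\le5n+1$. Moreover, let $C$ be as in Theorem \ref{thm:main}, and let $32C\le q\le n$. The least number of links in a pattern with $N(\Lambda)\le q$ is $\Theta(n^2/q)$. Every pattern with a broken link, a solid Hamiltonian path, and at least $8Cn^2/q$ solid links has $N(\Lambda)\le q$.
\end{theorem}
\begin{proof}
Sard's theorem gives $|\Lambda|N(\Lambda)\ge n(n+1)/2$, which proves both lower bounds. A graph with a Hamiltonian path has $\delta\le2$, so the upper bounds follow from Theorem \ref{thm:main}. Patterns of the stated size exist because $8Cn^2/q\le n^2/4\le n(n-1)/2$.
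\end{proof}

The links outside the path may be placed anywhere. When links have different costs, one can therefore add the cheapest ones.

\section{Conclusion}\label{sec:concl}
With one unconstrained input per link, we determined the switching index of every structurally controllable pattern on $\SE(n)$ up to a logarithmic factor. We determined it up to a constant when the solid graph has bounded dilation ratio, or has minimum degree comparable to its average degree. We do not know whether the logarithm is ever needed. Our constructions use large inputs or long segments, and they give no bound on control energy.

\appendix
\section{Appendix}
\subsection*{Auxiliary Results}

\begin{lemma}\label{lem:vec}
Let $G[Y]$ be connected, with $|Y|\ge2$. Any unit vector of $\R^Y$ can be mapped to any other by a product of five exponentials from $\cP$ supported on $Y$. Moreover, $\SO(Y)\subseteq\cR_{5(|Y|-1)}$.
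\end{lemma}
\begin{proof}
Take a spanning tree of $G[Y]$, with sides $A,A'$. Let $y\in\R^A$ and $z\in\R^{A'}$ be unit vectors without zero entries. There are numbers $f_{ab}$ on the tree edges with $\sum_bf_{ab}=y_a^2$ and $\sum_af_{ab}=z_b^2$. Indeed, solve by removing leaves; the last equation holds because $\|y\|=\|z\|$. The matrix $B=\sum f_{ab}(y_az_b)^{-1}\Omega_{ab}$ satisfies $Bz=y$ and $By=-z$. So one exponential joins any two unit vectors in the plane of $y$ and $z$.

Unit vectors $x,x'\in\R^Y$ without zero entries lie in such planes, spanned by $y,z$ and by $y',z'$. They are joined in three steps, $x\to y\to z'\to x'$.

One further step at each end removes zero entries. To see this, note that for $x\ne0$ the function $B\mapsto(e^Bx)_v$ is analytic. It is not identically zero, as one sees by taking small $B$ supported on a shortest path from the support of $x$ to $v$. So for generic $B$ all these functions are nonzero.

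For the last assertion, use five exponentials to fix $\be_v$ for a leaf $v$ of the tree, delete $v$, and apply induction.
\end{proof}

For skew-symmetric $B$, let $\Pi_B$ be the orthogonal projection of the skew-symmetric matrices onto the centralizer of $B$. In an eigenbasis of $B$, it keeps the blocks within eigenspaces. Write $X=\Pi_BX+[B,\widetilde X]$, where $\widetilde X$ is skew-symmetric and $\Pi_B\widetilde X=0$.

\begin{lemma}\label{lem:avg}
Let $B,X,D\in\cP$ depend smoothly on a parameter in an open subset of a Euclidean space. Suppose the number of distinct eigenvalues of $B$ is constant. Then the family $\exp(\Pi_BX)$ has cost at most $2$. If $\Pi_BX=0$ throughout, then so has the family $\exp\big(\Pi_B(D+\frac12[\widetilde X,X])\big)$.
\end{lemma}
\begin{proof}
The map $[B,\cdot]$ has locally constant rank, so $\Pi_B$ and $\widetilde X$ are smooth. Also, $\exp$ is $1$-Lipschitz on skew-symmetric matrices. Conjugation by $e^{\widetilde X/\lambda}$ changes $\lambda B+X$ into $\lambda B+\Pi_BX+O(1/\lambda)$. Hence $e^{-\lambda B}e^{\lambda B+X}\to e^{\Pi_BX}$ locally uniformly as $\lambda\to\infty$.

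If $\Pi_BX=0$, the same conjugation changes $\lambda^2B+\lambda X+D$ into $\lambda^2B+D+\frac12[\widetilde X,X]+O(1/\lambda)$. The first limit, which holds for all skew-symmetric matrices, now shows that $e^{-\lambda^2B}e^{\lambda^2B+\lambda X+D}$ converges to the second family.
\end{proof}

The next lemma shows that the cost of moving coordinates does not depend on distances in $G$.

\begin{lemma}\label{lem:route}
The set of layers and signed permutation matrices in $\SO(Y)$ has cost $O(\ld(Y))$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $\alpha_1,\beta_1,\dots,\alpha_r,\beta_r$ be distinct edges of $\cM$. We show that $\prod_j\SO(\alpha_j\cup\beta_j)$ has cost at most $14$.

Orient these edges arbitrarily. For an oriented edge $\alpha=(u,v)$, put $z_\alpha=(\be_u+\ii\be_v)/\sqrt2$, so that $\Omega_\alpha z_\alpha=\ii z_\alpha$. Extend the $2r$ edges to a spanning tree, and let $\Xi$ be the sum of the generators of its other edges. For small $\eta>0$ and $x\in[-\eta,\eta]^r$, put
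\[
B=\sum_j\big((j+x_j)\Omega_{\alpha_j}+j\,\Omega_{\beta_j}\big)+\eta^2\Xi .
\]
Compare with $\eta=0$. The Hermitian matrix $-\ii B$ has exactly two eigenvalues within $1/4$ of $j$, counted with multiplicity, and each principal submatrix has at most two. By the Parter--Wiener theorem, both eigenvalues are simple. Let $y_j^+$ and $y_j^-$ be unit eigenvectors for the larger and the smaller one.

The function $|\langle y_j^+,z_{\alpha_j}\rangle|^2$ is continuous in $x$. It equals $1-O(\eta)$ on the face $x_j=\eta$ and $O(\eta)$ on the face $x_j=-\eta$, because there a gap of size $\eta$ is perturbed by $O(\eta^2)$. By the Poincar\'e--Miranda theorem, there is an $x$ at which all $r$ functions equal $\cos^2(\pi/8)$. Choose such an $x$, and let $\eta\to0$ along a subsequence. Then $y_j^\pm$ converge to an orthonormal basis of the span of $z_{\alpha_j}$ and $z_{\beta_j}$.

Put $X=\frac\pi{\sqrt2}\sum_j(\Omega_{\alpha_j}-\Omega_{\beta_j})$. The eigenvalue of $\Pi_BX$ on $y_j^\pm$ tends to $\pm\ii\frac\pi{\sqrt2}\cos\frac\pi4=\pm\ii\frac\pi2$. The sum of the eigenspaces of $B$ with eigenvalues near zero tends to $\ker X$, so $\Pi_BX$ tends to zero there. By Lemma \ref{lem:avg}, the limit $h$ of $\exp(\Pi_BX)$ lies in the closure of $\cR_2$.

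On $\R^{\alpha_j\cup\beta_j}$, the matrix $h$ belongs to the group $\SU(2)$ of the complex structure $\Omega_{\alpha_j}+\Omega_{\beta_j}$. Its adjoint action is a half turn about an axis at angle $\pi/4$ to $\Omega_{\alpha_j}-\Omega_{\beta_j}$. It therefore maps the latter axis to an orthogonal one. Let $\mathbb T\subseteq\cR_1$ be the torus generated by the matrices $\Omega_{\alpha_j}-\Omega_{\beta_j}$. By Euler's decomposition, $\mathbb T\,h\mathbb Th^{-1}\,\mathbb T$ is the product of these $r$ groups $\SU(2)$, which thus has cost at most $7$. Reversing each $\beta_j$ gives the other normal subgroup $\SU(2)$ of each $\SO(4)$. The two subgroups have product $\SO(4)$, which completes Step 1.

\emph{Step 2.} Let $a$ realize $q=\ld(Y)$, and consider a layer on $Y$. Greedily color its pairs with $2q$ colors, so that pairs of one color have disjoint images under $a$. The sets $\{y,y'\}\cup a(y)\cup a(y')$ for pairs $\{y,y'\}$ of one color are then disjoint, and we treat them simultaneously.

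If $a(y)\ne a(y')$, quarter turns along edges bring $y$ and $y'$ into $a(y)$ and $a(y')$. We apply Step 1 and undo the quarter turns. If $a(y)=a(y')$, then $y$ and $y'$ are joined within their set by a path of at most three edges. The required rotation is then conjugate to an edge rotation by at most two quarter turns. Each color therefore costs $O(1)$.

Finally, every permutation is a product of two involutions. So a signed permutation matrix of determinant one is a product of two layers of quarter turns and one layer of half turns.
\end{proof}

We next let many blocks share one set of intermediate vertices.

\begin{lemma}\label{lem:res}
Let $F$ be a bipartite subgraph of $G$, and let $D_1,\dots,D_r$ be disjoint sets on one side of $F$, with $|D_j|=2k_j$. Suppose a matching $v\mapsto v'$ of $G$ maps $\bigcup D_j$ into its complement, and $W\subseteq V$ contains no vertex of this matching. Put $\Gamma_v=\Gamma_F(v)\cap W$. Assume that for all $j$ and all distinct $u,v\in D_j$, there are $2k_j$ vertex-disjoint paths from $\Gamma_u$ to $\Gamma_v$ in $F[W]$. If $A_j\subseteq D_j$ and $|A_j|=k_j$, then $\prod_j\SO(A_j)$ has cost $O(1)$.
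\end{lemma}
\begin{proof}
Let $K\in\cP$ be supported on $F[W]$, with $\|K\|<1$, and put $R_j=(jI+\ii K)^{-1}$. Between vertices on the same side of $F$, only even powers contribute to the Neumann series. So these blocks of $R_j$ are real and symmetric.

For generic $K$, the $\Gamma_u\times\Gamma_v$ block of $R_j$ has rank at least $2k_j$ whenever $u,v\in D_j$ are distinct. Indeed, its minors are rational in $K$. If the support of $K$ is exactly the given disjoint paths, the submatrix indexed by their initial and final vertices is diagonal and nonsingular. Fix $K$ generic for all $j,u,v$.

Let $A=\bigcup A_j$. For $c_v\in\R^{\Gamma_v}$ and $b_v\in\R$, put
\[
B=K+\sum_j\sum_{v\in A_j}j\,\Omega_{vv'},\qquad
X=\sum_{v\in A}(c_v\be_v^\top-\be_vc_v^\top),\qquad
D=\sum_{v\in A}b_v\Omega_{vv'} .
\]
The $j$-eigenspace of $-\ii B$ has basis $z_v=(\be_v+\ii\be_{v'})/\sqrt2$, $v\in A_j$. Since $X$ joins subspaces on which $B$ has disjoint spectra, $\Pi_BX=0$. In an eigenbasis of $-\ii B$ with eigenvalues $\mu_s$, we have $\widetilde X_{st}=X_{st}/(\ii(\mu_s-\mu_t))$ when $\mu_s\ne\mu_t$. Also $Xz_v=c_v/\sqrt2$. It follows that $\Pi_B(D+\frac12[\widetilde X,X])$ acts on the $j$-eigenspace as $\ii H_j$, where
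\[
H_j=\operatorname{diag}(b_v)_{v\in A_j}+\tfrac12\big(c_u^\top R_jc_v\big)_{u,v\in A_j}.
\]

We claim that the $H_j$ can be arbitrary real symmetric matrices. Fix $j$, and number $A_j$ as $1,\dots,k_j$. Suppose $c_1,\dots,c_{s-1}$ have been chosen so that, for each $t\ge s$, the restrictions of $R_jc_1,\dots,R_jc_{s-1}$ to $\Gamma_t$ are independent. Prescribing $H_j(u,s)$ for $u<s$ confines $c_s$ to a nonempty affine subspace of $\R^{\Gamma_s}$ of codimension $s-1$. For each $t>s$, the choices of $c_s$ that destroy independence on $\Gamma_t$ form a subspace of codimension at least $2k_j-(s-1)>s-1$. These finitely many subspaces can be avoided, so the induction continues. The numbers $b_v$ then adjust the diagonal, and the claim follows.

Write $A_j'$ for the set of partners of $A_j$, and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Lemma \ref{lem:avg} gives a family of cost at most $2$ whose members $g$ act as $\exp(J\otimes H_j)$ on $\R^{A_j}\oplus\R^{A_j'}$, and in some way on the remaining coordinates. Let $\Delta$ change the signs of the coordinates in $\bigcup A_j'$. Then $g\Delta g^{-1}\Delta$ acts as $\exp(2J\otimes H_j)$ on these subspaces and fixes the remaining coordinates.

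Take $H_j$ to be $\pi/2$ times an orthogonal projection. On $\R^{A_j}\oplus\R^{A_j'}\oplus\R^{D_j\setminus A_j}$ we obtain $(\sigma_j,\sigma_j,I)$, for arbitrary symmetric involutions $\sigma_j$. Conjugating by a layer, which has cost $O(1)$ by Lemma \ref{lem:route}, we also obtain $(\tau_j,I,\tau_j)$ for arbitrary symmetric involutions $\tau_j$. The square of their product is $((\sigma_j\tau_j)^2,I,I)$. Every rotation is the square of a rotation, and every rotation is a product of two symmetric involutions. This proves the lemma.
\end{proof}

Degree conditions are enough to produce the required paths.

\begin{lemma}\label{lem:sample}
Let $F$ be a bipartite subgraph of $G$. Let $X_j$ be disjoint nonempty sets on one side of $F$, and suppose a matching $v\mapsto v'$ of $G$ maps $\bigcup X_j$ into its complement. Suppose each vertex of $X_j$ has at least $d_j$ neighbors, in $F$, in a set $T_j$ on the other side. Here $d_j$ and $k_j$ are positive integers with
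\[
d_j|X_j|\ge2^{13}k_j(|X_j|+|T_j|).
\]
Then there are disjoint blocks $A_i$, each a $k_j$-element subset of some $X_j$, such that $\prod\SO(A_i)$ has cost $O(1)$ and $\sum|A_i|^2\ge\frac1{128}\sum k_j|X_j|$.
\end{lemma}
\begin{proof}
Put each vertex of $V$ in $W$ independently with probability $1/2$. Fix $j$, and set $\ell=128k_j$. Let $F_j$ be a subgraph of $F$ on $X_j\cup T_j$ in which each vertex of $X_j$ has degree exactly $d_j$.

Let $X^*$ consist of the vertices of $X_j$ that lie in a $(2\ell+2)$-connected subgraph of $F_j[W]$. The graph $F_j[W]-X^*$ has no such subgraph. By Mader's theorem, it has at most $6\ell(|X_j|+|T_j|)\le d_j|X_j|/8$ edges. The expected number of edges of $F_j[W]$ is $d_j|X_j|/4$. Hence $\mathbb E|X^*|\ge|X_j|/8$.

Call an $\ell$-connected subgraph of $F_j[W]$ \emph{large} if it has at least $2\ell$ vertices in $X_j$. Call $v\in X_j$ \emph{good} if $v,v'\notin W$ and $v$ has at least $\ell$ $F_j$-neighbors in some large subgraph. If $v\in X^*$, deleting $v$ and $v'$ from its $(2\ell+2)$-connected subgraph leaves a $2\ell$-connected bipartite graph containing at least $2\ell+1$ neighbors of $v$. So $v$ is good for the set $W\setminus\{v,v'\}$. This set has the law of $W$ conditioned on $v,v'\notin W$, an event of probability $1/4$. The expected number of good vertices is therefore at least $|X_j|/32$.

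We claim that a subgraph of $F_j[W]$ with $x\ge2\ell$ vertices in $X_j$ has a family of at most $x/\ell-1$ $\ell$-connected subgraphs, such that each of its large subgraphs lies in a member of the family. This is clear if it is itself $\ell$-connected. Otherwise it is the union of two smaller induced subgraphs sharing fewer than $\ell$ vertices, and each large subgraph lies in one of them. Their counts satisfy $x_1+x_2<x+\ell$. Discard any part with $x_i<2\ell$, and apply induction.

Apply the claim to $F_j[W]$, and assign each good vertex to a member containing $\ell$ of its neighbors. Divide the vertices assigned to each member into groups of size $2k_j$. At most $2k_j|X_j|/\ell=|X_j|/64$ vertices are left over. So the expected number of groups is at least $|X_j|/(128k_j)$. By Menger's theorem, the neighborhoods of two vertices in one group are joined by $\ell\ge2k_j$ disjoint paths in $F[W]$.

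Finally, sum over $j$ with weights $k_j^2$, choose a set $W$ attaining at least the expectation, and apply Lemma \ref{lem:res}.
\end{proof}

When $G$ has large dilations, many vertices have no partner and cannot be given a frequency. The next lemma uses their edges in another way.

\begin{lemma}\label{lem:comp}
Let $S,Z\subseteq V$ be disjoint, and suppose each vertex of $S$ has at least $k$ neighbors in $Z$. There is a subset of $\SO(S\cup Z)$ of cost at most $2$ that contains, for each subspace of $\R^S$ of dimension at most $k$, a rotation mapping it into $\R^Z$.
\end{lemma}
\begin{proof}
Let the subspace be the range of a nonzero $S\times k$ matrix $W$. Fix a $Z\times k$ matrix $\Psi$ whose $k\times k$ minors are all nonzero. Solving $M\Psi=W$ row by row gives an $S\times Z$ matrix $M$, supported on the edges, whose range contains that of $W$. Delete columns without changing the range, so that $M$ has independent columns, numbered $1,\dots,r$.

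Let $\sigma_1\ge\dots\ge\sigma_r$ be its singular values, with left and right singular vectors $u_i$ and $z_i$. We may assume that the $\sigma_i$ are distinct and that the matrix $(z_i(t)^2)_{i,t}$ is invertible. Indeed, multiply column $t$ by $\varepsilon^t$. The quadratic forms of $M^\top M$ and its inverse become comparable to $\sum\varepsilon^{2t}y_t^2$ and $\sum\varepsilon^{-2t}y_t^2$. So $\sigma_i$ has order $\varepsilon^i$, and $z_i(t)\to0$ for $t\ne i$ as $\varepsilon\to0$.

For each set of columns, these conditions define an open set of matrices $M$ supported on the edges. On this set, the equations $\sigma_iz_i^\top\Delta z_i=\pi/2$ determine a diagonal matrix $\Delta$ smoothly. Put
\[
B=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad X=\begin{pmatrix}0&M\Delta\\-\Delta M^\top&0\end{pmatrix},
\]
extended by zero. Both lie in $\cP$, and $X$ vanishes on $\ker B$. Thus $\Pi_BX=\frac\pi2\sum_i(u_iz_i^\top-z_iu_i^\top)$. Its exponential maps the range of $M$ into $\R^Z$, and Lemma \ref{lem:avg} applies.
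\end{proof}

\begin{lemma}\label{lem:dense}
Suppose $G$ has a subgraph with $P$ vertices and minimum degree at least $d\ge1$. Then there is $Y\subseteq V$ with $|Y|\ge P/2$ such that $\ld(Y)$ and $\cost(\SO(Y))$ are $O(P/d)$.
\end{lemma}
\begin{proof}
Replacing $d$ by $\lceil d/2\rceil$, we may assume that the subgraph, $F$, is bipartite. If $d<2^{15}$, apply Lemma \ref{lem:vec} to any connected set of $P$ vertices. Otherwise put $k=\lfloor d/2^{15}\rfloor$. We will take $Y\subseteq V(F)$, so the bound on its load follows from \eqref{eq:load}.

Take a maximum matching of $F$, of size $\mu$. By K\"onig's theorem, $F$ has a vertex cover consisting of one end of each matching edge. A vertex outside the cover has all its $F$-neighbors in the cover, so $\mu\ge d$. On one side of $F$, the part $T$ of the cover has at least $\mu/2$ vertices. Their partners form a set $X$ with $\Gamma_F(X)\subseteq T$. Lemma \ref{lem:sample} gives at least $\mu/(512k)$ blocks of size $2k$ in $X$, whose rotation groups together have cost $O(1)$. Using these blocks a bounded number of times, and applying Lemma \ref{lem:route} and (H), we get:
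\begin{enumerate}[label=($\ast$)]
\item If $|Z|=O(\mu)$ and $\ld(Z)=O(1)$, then stages on $Z$ with $O(\mu/k)$ blocks of size at most $2k$ have cost $O(1)$, and $\SO(Z)$ has cost $O(\mu/k)$.
\end{enumerate}
If $P\le4\mu$, take for $Y$ the $2\mu$ matched vertices.

Suppose $P>4\mu$. Put $s=\lceil\mu/k\rceil\ge2^{15}$ and $h=\lfloor s/2\rfloor$. Choose disjoint sets $Z_1,Z_2\subseteq V(F)$ of size $sk$, where $Z_1$ contains the cover and $Z_2$ contains the other matched vertices. By \eqref{eq:load}, the set $Z=Z_1\cup Z_2$ has load $O(1)$, even after adding any $k$ vertices of $F$. Let $L$ consist of the other vertices of $F$, with fewer than $k$ omitted so that $k$ divides $|L|$. Put $Y=Z\cup L$.

We reduce an arbitrary $Q\in\SO(Y)$ to a signed permutation by left multiplications. Divide its columns into \emph{batches} of $k$, numbered $1,2,\dots$. Divide its rows in $Z_1$, $Z_2$ and $L$ into \emph{bundles} of $k$. Each bundle carries a label, its \emph{level}, and a bundle of level $b$ vanishes on the first $b-1$ batches. Labels move with the bundles. Each bundle in $L$ is either \emph{waiting} or \emph{finished}. Put $x_0=0$ and
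\[
x_b=\#\{\text{bundles of level at most $b$ that are finished or lie in $Z$}\}-b .
\]
Before step $a=1,2,\dots$, the following will hold.
\begin{enumerate}[label=(\alph*)]
\item Waiting bundles have level $a$. Bundles in $Z_1$ have level $a+1$, and no level is higher.
\item For each $1\le b<a-h$, exactly one bundle has level $b$. These are the finished bundles, and their rows are signed coordinate vectors.
\item $x_b\le\frac s4\,3^{b-a}$ for $b\le a$.
\end{enumerate}
Step $a$ has four parts.

1. Since the rows in $Z_1$ vanish on batch $a$, Lemma \ref{lem:comp} gives a rotation of these rows and the waiting rows after which the waiting rows vanish on batch $a$. Give the waiting bundles level $a+1$, and give those in $Z_1$ level $a$.

2. If $b=a-h\ge1$, then $x_b<1$ by (c). Also $x_b\ge0$, because the first $bk$ columns are supported on bundles of level at most $b$, and none of these is waiting. By (b), exactly one bundle has level $b$, and it lies in $Z$. By orthogonality, it is supported on batch $b$. Rotate its rows into signed coordinate vectors, exchange it with a waiting bundle, and declare it finished.

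3. Perform eight \emph{passes}. In a pass, simultaneously for all $b\le a+1$, form as many disjoint pairs as possible from the bundles of level $b$ in $Z$. Rotate the $2k$ rows of each pair so that one bundle vanishes on batch $b$, and raise the level of that bundle by one. There are $x_b-x_{b-1}+1$ counted bundles of level $b$, and they all lie in $Z$ if there is more than one. So a pass replaces $x_b$ by at most $(x_b+x_{b-1})/2$.

Before the passes, $x_b\le6s\,3^{b-a-1}$ for all $b\le a+1$. For $b<a$ this follows from (c), and for $b=a,a+1$ it follows from $x_b\le2s$. Each pass multiplies this bound by $2/3$. Since $6(2/3)^8<1/4$, condition (c) now holds for $a+1$.

4. The number of bundles in $Z$ of level at most $a+1$ is now
\[
x_{a+1}+a+1-\max\{0,a-h\}\le s/4+h+1\le s .
\]
Permute the $2s$ bundles of $Z$ so that all those in $Z_1$ have level $a+2$.

This restores (a)--(c). To start, give every bundle level $1$, let all bundles in $L$ be waiting, and perform parts 3 and 4 with $a=0$.

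By ($\ast$) and Lemmas \ref{lem:route} and \ref{lem:comp}, each step has cost $O(1)$. After $h+|L|/k=O(P/d)$ steps, no bundle is waiting. The rows in $Z$ then form an orthogonal matrix on the remaining columns. An element of $\SO(Z)$, a group of cost $O(P/d)$, turns the whole matrix into a signed permutation in $\SO(Y)$. These have cost $O(P/d)$ by Lemma \ref{lem:route}. Inverting the operations proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Lin} C.-T. Lin, Structural controllability, IEEE Trans. Automat. Control 19 (1974) 201--208.
\bibitem{Tsope} A. Tsopelakos, M.-A. Belabbas, B. Gharesifard, Classification of the structurally controllable zero-patterns for driftless bilinear control systems, IEEE Trans. Control Netw. Syst. 6 (2019) 429--439.
\bibitem{Wang} X. Wang, B. Li, J.-S. Li, I. R. Petersen, G. Shi, Structural controllability on graphs for drifted bilinear systems over Lie groups, arXiv:2103.12915.
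\bibitem{DA} A. S. A. Dilip, C. D. Athalye, Structural controllability of bilinear systems on $\SE(n)$, arXiv:2310.00589.
\bibitem{Index} Minimum input design with a prescribed structural controllability index, arXiv:2612.34159.
\bibitem{Leite} F. Silva Leite, Bounds on the order of generation of $SO(n,\R)$ by one-parameter subgroups, Rocky Mountain J. Math. 21 (1991), no.~2.
\bibitem{BOB} G. K. Brennen, D. P. O'Leary, S. S. Bullock, Criteria for exact qudit universality, arXiv:quant-ph/0407223.
\bibitem{SK} A. H. Sameh, D. J. Kuck, On stable parallel linear system solvers, J. ACM 25 (1978) 81--91.
\bibitem{OBB} D. P. O'Leary, G. K. Brennen, S. S. Bullock, Parallelism for quantum computation with qudits, arXiv:quant-ph/0603081.
\bibitem{YP} A. Youssry, A. Peruzzo, Universal programmable waveguide arrays, arXiv:2411.12610.
\bibitem{FP} P. Facchi, S. Pascazio, Quantum Zeno subspaces, Phys. Rev. Lett. 89 (2002) 080401.
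\bibitem{BDL} S. Bravyi, D. P. DiVincenzo, D. Loss, Schrieffer--Wolff transformation for quantum many-body systems, Ann. Physics 326 (2011) 2793--2826.
\bibitem{Woj} A. W\'ojcik et al., Multiuser quantum communication networks, Phys. Rev. A 75 (2007) 022330.
\bibitem{vdW} J. W. van der Woude, A graph-theoretic characterization for the rank of the transfer matrix of a structured system, Math. Control Signals Systems 4 (1991) 33--40.
\bibitem{LSS} L. Lov\'asz, M. Saks, A. Schrijver, Orthogonal representations and connectivity of graphs, Linear Algebra Appl. 114/115 (1989) 439--454.
\bibitem{CH} K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn, Tight bounds on vertex connectivity under sampling, ACM Trans. Algorithms 13 (2017).
\bibitem{Wier} D. Wierichs, M. West, R. T. Forestano, M. Cerezo, N. Killoran, Recursive Cartan decompositions for unitary synthesis, arXiv:2503.19014.
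\bibitem{Diestel} R. Diestel, Graph Theory, 5th ed., Springer, 2017.
\bibitem{JLS} C. R. Johnson, A. Leal Duarte, C. M. Saiago, The Parter--Wiener theorem: refinement and generalization, SIAM J. Matrix Anal. Appl. 25 (2003) 352--361.
\end{thebibliography}
\end{document}
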